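# Safe Learning-based Model Predictive Control from Logarithmically Many Complex Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process models give reliable one-step predictions, but safe predictive control needs bounds on whole trajectories for every function in an infinite-dimensional confidence set. Existing rigorous methods either let the model error change adversarially at each step or draw enough samples to approximate the true function. In this paper, we show that for analytic models $O(\log(1/\delta))$ posterior samples suffice, provided that they are complex-valued. If any function in the confidence set violates a convex constraint, then one complex sample, simulated over all phases, reveals a violation with probability above $0.317$. This holds for every dimension, horizon and degree of nonlinearity, whereas real samples can be needed in exponential number. We derive a polynomial-time propagation method that uses no Lipschitz tightening and certifies its own distance to the exact reachable set. In the worst case, its conservatism is optimal among simulation-based tests. Combined with a terminal set constraint, it keeps the system safe throughout learning.

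## I. Introduction

A learning controller can explore safely as long as it holds a plan that returns the system to a known safe region. Koller, Berkenkamp, Turchetta and Krause [1] built a model predictive control (MPC) scheme on this idea, using a Gaussian process (GP) model of the dynamics. The difficult step is to verify a plan. The same unknown function acts at every step and determines where it is evaluated next, so verification is a non-convex problem over an infinite-dimensional set. Doing this rigorously, tractably and without excessive conservatism is a central difficulty of GP-based MPC [2].

In this paper we show that a few random simulations bound this worst case, once they are run over the complex numbers. The maximum principle then takes over the role that convexity plays for linear systems.

*Related Work:* Moment matching and linearization usually treat the errors at different steps as independent [3], [4]. Correlations are retained in the linearization of [5], whose covariance we use below. These approximations do not guarantee safety. The ellipsoidal recursion of [1] does, but it admits a new worst-case error at every step, and its Lipschitz terms compound over the horizon.

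The closest result is due to Prajapat et al. [6], who draw posterior samples until one of them is likely to be uniformly $\epsilon$-close to the true function. Their sample size is exponential in a small-ball exponent. For the squared exponential kernel on $d$ inputs it is $(1/\epsilon)^{O(\log^d(1/\epsilon))}$. The sampled trajectories are then enlarged by $\epsilon\sum_{i<t}L^i$, where $L$ is a Lipschitz constant. Sampled dynamics are also used for safe exploration in [7], [8].

The scenario approach [9] needs few samples, but its guarantee concerns the sampling distribution rather than the worst case. Inflated samples give stronger conclusions when the uncertainty enters linearly or convexly, as in [10], in Thompson sampling [11], and in the approximation of radii of convex bodies [12]. Trajectories of nonlinear systems lack this structure.

Relaxing real uncertainty to complex uncertainty is classical in linear robust control [13]. In complex analysis, Sibony and Wong [14] and Alexander [15] showed that a bound on sufficiently many discs through a point extends to a ball. Our Lemma 3 adapts their method of homogeneous expansions. Related dimension-free inequalities, with unspecified constants, are due to Carbery and Wright [16]. To our knowledge, the explicit inequality in Theorem 1 and its use for worst-case reachability are new.

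*Our Contribution:* We prove that complex samples detect worst-case violations with a universal probability (Theorem 1). We turn this into a polynomial-time algorithm with a two-sided accuracy certificate (Theorem 2) and into a safe MPC scheme (Theorem 3). We also find the exact variance inflation that makes independent propagation rigorous, and we extend the safety guarantee to Matérn kernels. Finally, we show that real samples cannot replace complex ones, and that no simulation-based test has a better worst-case order of conservatism.

## II. Problem Statement

We consider the system
$$x_{t+1}=h(z_t)+g(z_t),\qquad z_t=(x_t,u_t)\in\mathbb R^{n_x}\times\mathbb R^{n_u},\tag{1}$$
with known $h$, unknown $g$, and polytopic constraints $x_t\in\mathcal X$, $u_t\in\mathcal U$. As in [1], the state is available for feedback, and $g$ is learned from noisy observations $o_i=g(z_i)+\text{noise}$. The noise coordinates are independent $\mathcal N(0,\lambda^2)$, and the $z_i$ may be chosen adaptively. All norms are Euclidean.

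**Assumption 1.** There are known $\mathbb R^{n_x}$-valued features $\psi_1,\psi_2,\dots$ such that $g=\sum_l w_l\psi_l$ with $\|w\|\le B_g$.

This says that $g$ has norm at most $B_g$ in the reproducing kernel Hilbert space of $k(z,z')=\sum_l\psi_l(z)\psi_l(z')^{\mathsf T}$. The features are needed only in the proofs.

**Assumption 2.** The functions $h$ and $\psi_l$ extend holomorphically to an open set $O\subset\mathbb C^{n_x+n_u}$ containing $\mathcal X\times\mathcal U$. They are real at real points, and $\sum_l\|\psi_l\|^2$ is locally bounded on $O$.

The squared exponential, linear and polynomial kernels satisfy this on all of $\mathbb C^{n_x+n_u}$, as do their sums and products. Corollary 3 relaxes the assumption.

**Assumption 3.** We are given a polytope $\mathcal X_{\rm safe}\subset\mathcal X$ and a controller $\pi_{\rm safe}:\mathcal X_{\rm safe}\to\mathcal U$ under which $\mathcal X_{\rm safe}$ is invariant for (1).

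**Definition 1** ([1]). A controller is *$\delta$-safe* if $\Pr[\forall t:\ x_t\in\mathcal X,\ u_t\in\mathcal U]\ge1-\delta$.

Our goal is a tractable test for return plans that gives $\delta$-safety and stays close to the exact reachable set.

## III. Background

### A. Gaussian Processes

Let $\Psi(z)$ be the operator with columns $\psi_l(z)$. After $n$ observations, put
$$V_n=I+\lambda^{-2}\sum_{i\le n}\Psi(z_i)^{\mathsf T}\Psi(z_i),\qquad \hat w_n=\lambda^{-2}V_n^{-1}\sum_{i\le n}\Psi(z_i)^{\mathsf T}o_i .$$
The posterior mean is $\mu_n=\Psi\hat w_n$, and the posterior covariance is $k_n(z,z')=\Psi(z)V_n^{-1}\Psi(z')^{\mathsf T}$. Both are given by the usual formulas in terms of $k$ and the Gram matrix $\mathbf K_n$, also at complex arguments.

**Lemma 1** ([17, Thm. 3.11]). Under Assumption 1, with probability at least $1-\delta_0$, for all $n$,
$$\|V_n^{1/2}(w-\hat w_n)\|\le\beta_n:=B_g+\sqrt{\log\det(I+\lambda^{-2}\mathbf K_n)+2\log(1/\delta_0)}.$$

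On this event,
$$g-\mu_n=\sum_l\theta_l\phi_l\quad\text{with }\|\theta\|\le1,\tag{2}$$
where the $\phi_l$ are the columns of $\beta_n\Psi V_n^{-1/2}$. Since $V_n\succeq I$, the sum $\sum_l\|\phi_l\|^2$ is again locally bounded.

### B. Polynomials on the Circle

A polynomial that is bounded on part of the unit circle is controlled everywhere.

**Lemma 2** ([18, Thms. 3.3.4, 5.3.2(d), 5.5.7]). Let $\Gamma$ be a compact subset of the unit circle of length $2\pi\gamma>0$. There are a probability measure $\nu$ on $\Gamma$ and a number $c\ge\sin(\pi\gamma/2)$ such that every polynomial $P$ of degree at most $j$ with $|P|\le1$ on $\Gamma$ satisfies
$$|P(z)|\le\Big(c^{-1}\exp\int\log|z-\omega|\,d\nu(\omega)\Big)^j\qquad\text{for all }z\in\mathbb C.$$

This is the Bernstein–Walsh inequality, with $\nu$ the equilibrium measure and $c$ the capacity of $\Gamma$. We also use Bernstein's inequality: $\max|P'|\le j\max|P|$ on the unit circle.

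## IV. Safe Model Predictive Control

We first bound the trajectories of a fixed plan for all errors of the form (2). We then use these bounds to verify return plans online.

### A. Multi-step Ahead Predictions

A plan consists of feedback laws $\pi_t(x)=K_t(x-p_t)+u_t$ for $t<T$. Its nominal trajectory is
$$p_0=x_0,\qquad p_{t+1}=F_t(p_t),\qquad F_t(x)=(h+\mu_n)(x,\pi_t(x)).$$
We write $\phi_{l,t}(x)=\phi_l(x,\pi_t(x))$. From now on we use only that $F_t$ and $\phi_{l,t}$ are holomorphic on open sets $O_t\subset\mathbb C^{n_x}$, with $\sum_l\|\phi_{l,t}\|^2$ locally bounded.

An *error* is a tuple $e=(e_t)_{t<T}$ of holomorphic maps $e_t:O_t\to\mathbb C^{n_x}$. Its trajectory is
$$x_0[e]=x_0,\qquad x_{t+1}[e]=F_t(x_t[e])+e_t(x_t[e]),\tag{3}$$
defined as long as $x_t[e]\in O_t$. Let $\mathcal B$ be the set of errors $\sum_l\theta_l\phi_l$ with real $\theta$ and $\|\theta\|\le1$. Let $\mathcal B_{\mathbb C}\supset\mathcal B$ be the same set with complex $\theta$. The exact reachable set is
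$$\mathcal R^*_t=\{x_t[a]:a\in\mathcal B\}.$$

#### a) Complex samples

A *complex sample* is the random error
$$\xi=\sum_l\zeta_l\phi_l,$$
where the real and imaginary parts of all $\zeta_l$ are independent $\mathcal N(0,1)$. Thus $\xi=\xi'+\mathrm i\xi''$ for two independent draws from $\mathcal{GP}(0,\beta_n^2k_n)$.

On every ball with compact closure in $O_t$ we have $\sum_l\int\|\phi_{l,t}\|^2<\infty$. The series for $\xi$ therefore converges almost surely in the Hilbert space of square-integrable holomorphic maps on that ball, and hence locally uniformly. So $\xi$ is an error.

A *tube* is a sequence of closed convex sets $C_0,\dots,C_T\subset\mathbb C^{n_x}$ with $x_0\in C_0$ and $C_t\subset O_t$ for $t<T$.

**Definition 2.** An error $e$ is *confined* to the tube if $x_t[\tau e]$ is defined and lies in $C_t$ for all $t\le T$ and all complex $|\tau|\le1$.

By induction on $t$, a locally uniform limit of confined errors is confined. For confined $e$, the map $\tau\mapsto x_t[\tau e]$ is holomorphic near the closed unit disc.

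A sample contains a component along any given dangerous direction, but this component is mixed with infinitely many others. The next lemma shows that the others can hide it only for a limited set of relative phases.

**Lemma 3.** Let $a$ and $\eta$ be errors. Suppose that $a+\omega\eta$ is confined for a fraction $\gamma>0$ of the points $\omega$ on the unit circle. Then $\sin(\pi\gamma/2)\,a$ is confined.

*Proof.* The set $\Gamma$ of these $\omega$ is compact. Take $\nu$ and $c$ from Lemma 2, and define for $v\in\mathbb C^2$
$$G(v)=c^{-1}\exp\int\log|v_2-\omega v_1|\,d\nu(\omega).$$
This function is upper semicontinuous and satisfies $G(\tau v)=|\tau|G(v)$. Hence $\Omega=\{G<1\}$ is an open neighborhood of $0$ that is closed under multiplication by $|\tau|\le1$.

Let $P$ be a homogeneous polynomial of degree $j$ on $\mathbb C^2$ with $|P(1,\omega)|\le1$ for $\omega\in\Gamma$. Then
$$|P(v)|\le G(v)^j.\tag{4}$$
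For $v_1\neq0$ this is Lemma 2 at $z=v_2/v_1$. For $v_1=0$ it follows by continuity.

We claim that $X_t(v)=x_t[v_1a+v_2\eta]$ is defined and holomorphic on $\Omega$, with values in $C_t$. This is clear for $t=0$. If it holds for $t$, then $X_{t+1}$ is defined and holomorphic on $\Omega$ by (3). It remains to show that its values lie in $C_{t+1}$.

Let $\{\operatorname{Re}\ell\le b\}$ be a half-space containing $C_{t+1}$, with $\ell$ complex linear. For $\kappa>0$, put
$$f=\exp\big(\kappa(\ell\circ X_{t+1}-b)\big).$$
Expand $f=\sum_{j\ge0}P_j$ into homogeneous polynomials at $0$. The expansion converges at every $v\in\Omega$, because $\tau\mapsto f(\tau v)$ is holomorphic on a disc of radius greater than one.

For $\omega\in\Gamma$, confinement shows that
$$\tau\mapsto\exp\big(\kappa(\ell(x_{t+1}[\tau(a+\omega\eta)])-b)\big)$$
is holomorphic and bounded by one on the unit disc. Near $0$ it equals $f(\tau,\tau\omega)$. Cauchy's estimate gives $|P_j(1,\omega)|\le1$ for all $j$. By (4), we obtain $|f|\le1/(1-G)$ on $\Omega$, that is,
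$$\operatorname{Re}\ell(X_{t+1}(v))-b\le\frac1\kappa\log\frac1{1-G(v)}.$$
Letting $\kappa\to\infty$ places $X_{t+1}(v)$ in the half-space. Since $C_{t+1}$ is the intersection of such half-spaces, the claim follows.

Finally, $G(v_1,0)=|v_1|/c$. Thus $c'a$ is confined for all $0\le c'<c$, and by closedness also for $c'=c\ge\sin(\pi\gamma/2)$. ∎

Averaging over the phases gives the main result of the paper. For a standard real normal variable $Z$ and $s>0$, define
$$q(s)=\Pr[|Z|>1/s].$$

**Theorem 1.** Suppose that the trajectory of some $a\in\mathcal B_{\mathbb C}$ leaves the tube. Then for every $s>0$,
$$\Pr[s\xi\text{ is not confined}]\ge q(s).$$
In particular, $\xi$ is not confined with probability at least $q(1)>0.317$.

*Proof.* Write $a=\sum_l\theta_l\phi_l$. This error is not confined. If $\theta=0$, then no error is confined. Otherwise we may rescale so that $\|\theta\|=1$, since enlarging an unconfined error leaves it unconfined.

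Put $\zeta=\sum_l\bar\theta_l\zeta_l$ and $\eta=\xi-\zeta a$. The variables $\zeta$ and $\zeta_l-\zeta\theta_l$ are jointly circularly symmetric Gaussian, and
$$\mathbb E\big[(\zeta_l-\zeta\theta_l)\bar\zeta\,\big]=2\theta_l-2\theta_l=0.$$
So $\eta$ is independent of $\zeta$, and its law is invariant under multiplication by a phase. Consequently $\xi$ has the same law as $\zeta a+\omega\eta$, where $\omega$ is an independent uniform point on the unit circle.

Condition on $\zeta$ and $\eta$. Let $\gamma$ be the fraction of $\omega$ for which $s\zeta a+\omega s\eta$ is confined. If $\gamma>0$, Lemma 3 shows that $\sin(\pi\gamma/2)s\zeta a$ is confined. As $a$ is not, we must have $s|\zeta|\sin(\pi\gamma/2)<1$. In every case,
$$\gamma\le\frac2\pi\arcsin\min\Big\{1,\frac1{s|\zeta|}\Big\}=\Pr\big[\,s|\operatorname{Re}\zeta|\le1\ \big|\ |\zeta|\,\big].$$
The equality holds because the argument of $\zeta$ is uniform and independent of $|\zeta|$. Taking expectations and using $\operatorname{Re}\zeta\sim\mathcal N(0,1)$ proves the theorem. ∎

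The bound $q(s)$ is exactly what a real sample achieves in the borderline case of a *linear* system with a symmetric constraint. Its exponent is optimal. For $x_1=\theta$ and a disc of radius just below one, the detection probability approaches $e^{-1/(2s^2)}$, while $\log q(s)\sim-1/(2s^2)$ as $s\to0$.

**Corollary 1.** Let $O_t=\mathbb C^{n_x}$ for all $t$, let $V:\mathbb C^{n_x}\to\mathbb R$ be convex, and draw $N\ge3\log(1/\delta)$ independent complex samples. With probability at least $1-\delta$,
$$\sup_{a\in\mathcal B}V(x_T[a])\le\max_{j\le N}\ \max_{|\tau|=1}V(x_T[\tau\xi^j]).$$

*Proof.* Let $c$ be smaller than the left side. Apply Theorem 1 with $C_T=\{V\le c\}$ and no other constraints. The function $\tau\mapsto V(x_T[\tau\xi])$ is subharmonic, so its maximum over the disc is attained on the circle. The right side is therefore at most $c$ with probability at most $0.683^N\le\delta$. Now let $c$ increase to the supremum. ∎

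#### b) Predictions from finitely many rollouts

We next replace the circle by finitely many phases. We also subtract the linear part of the response, whose range can be computed exactly.

Fix a working radius $R$, and suppose that $O_t$ contains the open ball of radius $2R$ around $p_t$. Let $S\ge R$ be a known number such that, on these balls,
$$\|F_t-p_{t+1}\|\le S,\qquad\sum_l\|\phi_{l,t}\|^2\le S^2.\tag{5}$$
These are one-step bounds. They may be very crude, since they enter only the running time, through $\log S$. We call the sets $\{\|x-p_t\|\le R\}$ the *working tube*.

With $A_t=F_t'(p_t)$, define the linear response $y_t$ and the remainder $d_t$ by
$$y_0[e]=0,\qquad y_{t+1}[e]=A_ty_t[e]+e_t(p_t),\qquad d_t[e]=x_t[e]-p_t-y_t[e].$$
Write $E(p,Q)=\{p+Q^{1/2}v:v\in\mathbb R^{n_x},\|v\|\le1\}$, and let $\mathbb B(r)$ be the real ball of radius $r$. By linearity, $\{y_t[a]:a\in\mathcal B\}=E(0,Q_t)$, where $Q_t=\sum_ly_t[\phi_l]y_t[\phi_l]^{\mathsf T}$. For the features in (2),
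$$Q_t=\beta_n^2\sum_{i,j<t}\Phi_{t,i}\,k_n\big((p_i,u_i),(p_j,u_j)\big)\,\Phi_{t,j}^{\mathsf T},\qquad\Phi_{t,i}=A_{t-1}\cdots A_{i+1}.$$

Given $s\in(0,1]$, $\delta\in(0,1)$ and $0<\epsilon\le R/4$, set $q=q(s)$ and
$$N=\Big\lceil\frac4q\log\frac T\delta\Big\rceil,\quad M=6\cdot2^{n_x}S\sqrt{\frac Tq},\quad D=\Big\lceil5T\log\frac{12MT}\epsilon\Big\rceil,\quad J=7D.$$

> **Algorithm 1: Complex propagation**
>
> 1. For $j=1,\dots,N$, independently draw a complex sample $\xi^j$ and a radius $\rho_j$ uniform on $[1,2]$.
> 2. Simulate (3) with $e=s\rho_j\omega\,\xi^j$ for every $j$ and every $J$-th root of unity $\omega$.
> 3. **Abort** as soon as a rollout has $\|x_t[e]-p_t\|>R/4$.
> 4. For $t=1,\dots,T$, set $r_t=\epsilon+2\max\|d_t[e]\|$, with the maximum over all rollouts.
> 5. **Return** $\mathcal R_t=E(p_t,Q_t)\oplus\mathbb B(r_t)$.

The values of a sample are generated as needed by Gaussian conditioning, with covariance $\mathbb E[\xi(z)\xi(z')^*]=2\beta_n^2k_n(z,\overline{z'})$. For $s=1$ the algorithm uses at most $\lceil13\log(T/\delta)\rceil$ samples. Its cost is then polynomial in $n$, $n_x$, $n_u$, $T$, $\log(1/\delta)$ and $\log(S/\epsilon)$. Here we count exact arithmetic operations, Gaussian draws, and evaluations of $h$, $k$ and their first derivatives.

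The grid of phases suffices whenever a trajectory is bounded on a slightly larger disc.

**Lemma 4.** Let $\rho\in[1,2]$. Let $f$ be the sum of an affine map and a vector-valued map that is holomorphic near the disc $|\tau|\le\rho+1/(2T)$ and bounded by $M$ on it. Then
$$\max_{|\tau|\le\rho}\|f(\tau)\|\le\epsilon+2\max_{\omega^J=1}\|f(\rho\omega)\|.$$

*Proof.* Let $P$ be the Taylor polynomial of $f$ of degree $D$. Since $\rho(1+\frac1{4T})\le\rho+\frac1{2T}$, Cauchy's estimates give, for $|\tau|\le\rho$,
$$\|f-P\|\le M\sum_{j>D}\Big(1+\frac1{4T}\Big)^{-j}\le4TMe^{-D/(5T)}\le\epsilon/3.$$
The maximum of $\|P\|$ over the disc is attained on $|\tau|=\rho$, within angle $\pi/J$ of a grid point. By Bernstein's inequality, applied to linear functionals of $P$, moving to that grid point changes $P$ by at most $(\pi D/J)\max\|P\|\le\frac12\max\|P\|$. So $\max\|P\|$ is at most twice its maximum on the grid. The truncation errors add at most $3\cdot\epsilon/3$. ∎

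The random radius supplies the larger disc at the first step where a violation occurs. This is why no Lipschitz constant of the $T$-step map is needed.

**Theorem 2.**

(i) With probability at least $1-\delta$, either Algorithm 1 aborts, or the trajectories of all $a\in\mathcal B_{\mathbb C}$ stay in the working tube and satisfy $\|d_t[a]\|\le r_t$ for $1\le t\le T$. In the latter case,
$$\mathcal R_t^*\subset\mathcal R_t\subset\mathcal R_t^*\oplus\mathbb B(2r_t).\tag{6}$$

(ii) Let $\Lambda\ge8s$, and suppose that $\Lambda\xi$ is confined to the working tube with probability at least $1-\alpha$. Then with probability at least $1-N\alpha$, the algorithm does not abort and
$$r_t\le11Rs^2/\Lambda^2+\epsilon\qquad\text{for all }t.$$

*Proof.* (i) Fix $t$. Let $r_t^*=\sup_{a\in\mathcal B_{\mathbb C}}\|d_t[a]\|$, with $r_t^*=\infty$ if one of these trajectories ever leaves the working tube. If $r_t^*=0$ there is nothing to prove, so fix $0\le c<r_t^*$.

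The pair $(x,y)$ obeys a system of the form (3), with features $(\phi_{l,i}(x),\phi_{l,i}(p_i))$ at step $i$. For this system, consider the tube given by $\|x-p_i\|\le R$ at every step $i$, together with $\|x-p_t-y\|\le c$ at step $t$. Some $a\in\mathcal B_{\mathbb C}$ leaves it. By Theorem 1, $s\xi$ is not confined to it with probability at least $q$.

Next we bound the size of the sample. The sub-mean value inequality on balls of radius $R$ and (5) give
$$\mathbb E\sum_{i<T}\ \sup_{\|x-p_i\|\le R}\|\xi_i(x)\|^2\le2T\,4^{n_x}S^2.$$
By Markov's inequality, except with probability $q/2$, we have $\|\xi_i\|\le2^{n_x+1}S\sqrt{T/q}$ on the whole working tube. This implies
$$\|F_i(x)+\tau s\xi_i(x)-p_{i+1}\|\le M\qquad\text{for }\|x-p_i\|\le R,\ |\tau|\le5/2.\tag{7}$$
Hence, with probability at least $q/2$, the error $s\xi$ is not confined and (7) holds. Fix such a sample.

Let $b_i\in[0,\infty]$ be the largest radius such that the constraints at steps $0,\dots,i$ hold for all errors $\tau s\xi$ with $|\tau|\le b_i$. It exists by closedness, and
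$$\infty=b_0\ge b_1\ge\dots\ge b_T,\qquad b_T<1.$$
With probability at least $1/2$, the radius $\rho$ avoids all intervals $[b_i-\frac1{2T},b_i]$ with $i<T$. In that case, let $i$ be the first index with $b_i<\rho$. Then $b_{i-1}>\rho+\frac1{2T}$.

By (7), the map $\tau\mapsto x_i[\tau s\xi]-p_i$ is holomorphic and bounded by $M$ for $|\tau|\le\rho+\frac1{2T}$. Lemma 4 applies to it, and also to $d_i[\tau s\xi]$, which differs from it by a linear function of $\tau$. Since $b_i<\rho$, a constraint at step $i$ fails for some $|\tau|\le\rho$. There are two cases.

- If $\|x_i-p_i\|>R$, some grid point has deviation above $(R-\epsilon)/2\ge3R/8$. The algorithm aborts.
- Otherwise $i=t$ and $\|d_t\|>c$. The algorithm aborts or returns $r_t>c$.

Each of the $N$ independent draws therefore forces an abort or $r_t>c$ with probability at least $q/4$. So
$$\Pr[\text{no abort and }r_t\le c]\le(1-q/4)^N\le\delta/T.$$
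Let $c$ increase to $r_t^*$ and take a union bound over $t$. This proves the first assertion. On that event, $\|x_t[a]-p_t-y_t[a]\|\le r_t$ for all $a\in\mathcal B$. Thus $\mathcal R_t^*$ and $E(p_t,Q_t)$ are within Hausdorff distance $r_t$, which gives (6).

(ii) With probability at least $1-N\alpha$, every $\Lambda\xi^j$ is confined. The map $\tau\mapsto x_t[\tau\xi^j]-p_t$ is then bounded by $R$ for $|\tau|\le\Lambda$. It vanishes at zero and has derivative $y_t[\xi^j]$ there. For $|\tau|\le2s$, the Schwarz lemma bounds it by $2sR/\Lambda\le R/4$, so there is no abort. Cauchy's estimates give
$$\|d_t[\tau\xi^j]\|\le R\sum_{i\ge2}(2s/\Lambda)^i\le\tfrac{16}3Rs^2/\Lambda^2.\qquad∎$$

By (6), each run certifies its own accuracy. The quantity $\Lambda$ in (ii) measures the actual sensitivity of the complexified closed loop, including cancellations between steps. For a fixed plan, scaling the uncertainty by $\vartheta$ scales $\Lambda$ by $1/\vartheta$. The ellipsoid then shrinks like $\vartheta$ and $r_t-\epsilon$ like $\vartheta^2$, so the prediction is exact to first order.

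#### c) Independent errors and non-analytic kernels

Other choices of features give other guarantees. The first concerns the common practice of redrawing the model error at every step.

**Corollary 2.** Run Algorithm 1 with an independent sample at each step, with the covariance multiplied by $T$. Then
$$Q_{t+1}=A_tQ_tA_t^{\mathsf T}+T\beta_n^2k_n\big((p_t,u_t),(p_t,u_t)\big).$$
With probability at least $1-\delta$, the algorithm aborts or $\mathcal R_t$ contains every trajectory of the plan that satisfies the pointwise bounds
$$x_{t+1}-F_t(x_t)\in E\big(0,\beta_n^2k_n(z_t,z_t)\big).$$
The factor $T$ cannot be reduced.

*Proof.* For each $l$ and $i<T$, use the feature that equals $\sqrt T\phi_{l,i}$ at step $i$ and zero at all other steps. These features generate the stated samples and recursion. Their unit ball contains every error that uses a different element of $\mathcal B$ at each step. The pointwise ellipsoid equals $\{a_t(x_t):a\in\mathcal B\}$, so Theorem 2(i) applies, by induction along the trajectory.

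For sharpness, take $x_{t+1}=x_t+\theta$ with $x_0=0$ and $|\theta|\le1$. With a factor $\kappa$ in place of $T$, the returned half-width is $\sqrt{\kappa T}+\epsilon$, while the exact half-width is $T$. ∎

**Corollary 3.** Suppose that only the features in an index set $I$ satisfy Assumption 2, and that $\|\sum_{l\notin I}w_l\psi_l\|\le b$ at real arguments. Let $\Psi_I$ be $\Psi$ with the other columns set to zero. Use the mean $\Psi_I\hat w_n$, and take as features

- the columns of $\sqrt2\beta_n\Psi_IV_n^{-1/2}$, and
- for each step separately, the coordinate vectors multiplied by $b\sqrt{2T}$.

On the event of Lemma 1 and the non-abort event of Theorem 2(i), the true trajectory lies in the sets $\mathcal R_t$.

*Proof.* The analytic part of the error needs coefficients of squared norm at most $1/2$. The remaining part contributes at most $T$ vectors of norm at most $b$ along the true trajectory. These also need squared norm at most $1/2$. So the true trajectory is generated by an element of the new unit ball. ∎

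This covers every continuous stationary kernel. Split its spectral measure $\varrho$ at frequency $W$. The low frequencies give entire features, and the high frequencies give $b=B_g\,\varrho(\|\omega\|>W)^{1/2}$. For a Matérn kernel of smoothness $\nu$, this is $b=O(B_gW^{-\nu})$.

### B. Safety Constraints

We accept a plan if Algorithm 1 does not abort and, with $\mathcal R_0=\{x_0\}$,
$$\mathcal R_t\subset\mathcal X,\quad\pi_t(\mathcal R_t)\subset\mathcal U\quad(t<T),\qquad\mathcal R_T\subset\mathcal X_{\rm safe}.\tag{8}$$
These conditions have a closed form. A state constraint $v^{\mathsf T}x\le b$ holds on $\mathcal R_t$ exactly when
$$v^{\mathsf T}p_t+\sqrt{v^{\mathsf T}Q_tv}+r_t\|v\|\le b.$$
An input constraint has the same form, with $v^{\mathsf T}u_t$ as the first term and $K_t^{\mathsf T}v$ in place of $v$ in the other two.

### C. The Control Scheme

We combine this test with the fallback rule of [1].

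> **Algorithm 2: Safe MPC with complex samples**
>
> Store the sequence $\Pi=(\pi_{\rm safe},\dots,\pi_{\rm safe})$ of length $T$. For $t=0,1,\dots$:
>
> 1. Update the GP, using $\delta_0=\delta/2$ in Lemma 1.
> 2. Obtain a plan from the current state, with constants satisfying (5), from any planner.
> 3. Run Algorithm 1 with fresh samples and failure probability $\delta/(2(t+1)(t+2))$.
> 4. If the plan is accepted, store it as $\Pi$.
> 5. Apply the first law of $\Pi$, remove it, and append $\pi_{\rm safe}$.

**Theorem 3.** Under Assumptions 1–3, if $x_0\in\mathcal X_{\rm safe}$, then Algorithm 2 is $\delta$-safe. With $s=1$, it draws $O(\log(T(t+2)/\delta))$ samples at time $t$.

*Proof.* The plan and the ball $\mathcal B$ are fixed before the fresh samples are drawn, so Theorem 2(i) applies conditionally on the past. The failure probabilities of all calls sum to $\delta/2$. Hence Lemma 1 and all calls are valid together with probability at least $1-\delta$.

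On this event, we show that $\Pi$ always leads the true system to $\mathcal X_{\rm safe}$ within the constraints. This holds initially by Assumption 3. It holds for a newly accepted plan by (2), (6) and (8). It is preserved when the first law is executed and $\pi_{\rm safe}$ is appended, again by Assumption 3. ∎

### D. Discussion

The planner is arbitrary. It may use approximate propagation, an exploration objective, or the performance trajectory of [1]. Our results concern the verification of its proposals and do not solve the non-convex planning problem.

The method does not compute $\mathcal R_t^*$ to arbitrary accuracy at a fixed level of uncertainty, for two reasons. Complex errors can destabilize a system that all real errors leave bounded. Samples also have larger coefficient vectors than elements of $\mathcal B$, which can inflate the remainder. Both effects lead to a larger $r_t$ or an abort, and neither affects safety.

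## V. Examples and Lower Bounds

We compare the method with the alternatives on systems that can be analyzed exactly. We use the bound
$$\Pr[|v^{\mathsf T}u|\ge\varepsilon]\le2e^{-m\varepsilon^2/2}\tag{9}$$
for a fixed unit vector $u$ and a uniform unit vector $v$ in $\mathbb R^m$ [19, Lemma 2.2].

### A. Real Samples

Theorem 1 fails for real samples, however they are inflated. Consider the two-state system
$$x^{(1)}_{t+1}=g(u_t),\qquad x^{(2)}_{t+1}=x^{(2)}_t\exp\big(-20(x^{(1)}_t-c)^2\big).$$
Take $T=m+1$, $c=1/\sqrt{2m}$, $x_0=(c,1)$ and $u_t=3t$. Let $\mathcal B$ be the unit ball of the kernel $e^{-(u-u')^2/2}$.

**Proposition 1.** Some $g\in\mathcal B$ gives $x_T^{(2)}=1$. However, with probability at least $1-2Ne^{-m/5}$, all real multiples of $N$ real GP samples give $0<x_T^{(2)}<0.01$.

*Proof.* Let $\mathbf g=(g(u_t))_{t<m}$, so that $x_T^{(2)}=\exp(-20\|\mathbf g-c\mathbf 1\|^2)$. By Gershgorin's theorem, the Gram matrix of the inputs satisfies $0.97I\preceq\mathbf K\preceq1.03I$. The minimum-norm interpolant of $c\mathbf 1$ has squared norm at most $0.5/0.97<1$. This proves the first claim.

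For a real sample, $\mathbf g=\mathbf K^{1/2}Z$ with $Z$ standard normal. Suppose that the squared cosine between $\mathbf g$ and $\mathbf 1$ is at least $1/2$. Then the squared cosine between $Z$ and $\mathbf K^{1/2}\mathbf 1$ is at least $0.97/2.06>0.4$. By (9), this has probability at most $2e^{-m/5}$. Otherwise $\|\tau\mathbf g-c\mathbf 1\|^2\ge1/4$ for all real $\tau$, so $x_T^{(2)}\le e^{-5}$. A union bound completes the proof. ∎

Exponentially many real samples are thus needed to detect the violation of $x^{(2)}_T\le1/2$. One complex sample detects it with probability above $0.317$.

### B. Stepwise Propagation

Consider
$$x_{t+1}=x_t+b\theta u_tx_t,\qquad x_0=1,\quad u_t=(-1)^t,\quad|\theta|\le1,\quad b=T^{-2/3}.$$
Any method that admits a new error at each step, including that of [1], must include the state $(1+b)^T\ge\exp(T^{1/3}/2)$.

The true trajectory is $x_{2j}=(1-b^2\theta^2)^j$ and $x_{2j+1}=(1+b\theta)x_{2j}$. For complex $|b\theta|\le1/(4\sqrt T)$, it satisfies $|x_t-1|\le\frac54e^{1/32}-1<1$. For large $T$, Theorem 2(ii) therefore applies with
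$$R=s=1,\qquad\Lambda=T^{1/12},\qquad\alpha=\exp(-T^{1/6}/32).$$
The ellipsoids have half-width at most $b$. With $\epsilon=1/T$ and fixed $\delta$, Algorithm 1 returns sets of radius $O(T^{-1/6})$ with probability tending to one.

The same system shows the cost of complexification. For fixed $b\le1$ and $T\to\infty$, real trajectories remain bounded, while those with imaginary $\theta$ do not.

### C. Optimality among Simulation-based Tests

Suppose that there are $m\ge3$ features. Let the *margin* $r^*$ be the largest $r$ such that all errors in $r\mathcal B_{\mathbb C}$ are confined to the working tube. We say that a test has *conservatism* $L\ge1$ if it does each of the following with probability at least $2/3$:

- it rejects when the trajectory of some $a\in\mathcal B$ leaves the working tube;
- it accepts when $r^*\ge L$.

A test is *simulation-based* if it sees the dynamics only through rollouts for adaptively chosen $\theta\in\mathbb C^m$. Each rollout is reported up to its first exit from the tube, with absolute error at most $2^{-b}$. The precision $b\ge1$ is an arbitrary integer.

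**Proposition 2.** For $T\le2^m$, the abort test of Algorithm 1 with $s=(\log m)^{-1/2}$ and $\delta=1/3$ uses polynomially many rollouts and has conservatism $O(\sqrt{m/\log m})$. Every simulation-based test with $\mathsf Q$ rollouts has worst-case conservatism at least $\sqrt{m/(32\log(12\mathsf Q))}$.

*Proof.* For this $s$ we have $1/q(s)=O(\sqrt{m\log m})$, so $N$ and $J$ are polynomial. Theorem 2(i) gives the rejection property. By Gaussian concentration, except with probability $\delta/N$, the coefficients of a sample have norm at most $\sqrt{2m}+\sqrt{2\log(N/\delta)}=O(\sqrt m)$. If $r^*$ is at least $8s$ times this number, Theorem 2(ii) gives acceptance.

For the lower bound, take $n_x=m$, $T=2$, $R=1$, $x_1=\theta/L$ and $x_2=F_1(x_1)$. If $F_1=0$, then $r^*=L$, and the test must accept. Alternatively, let the first coordinate of $F_1(x)$ be $(2Lv^{\mathsf T}x)^b$ and the others zero, where $v$ is a uniform real unit vector. Then $\theta=v$ leaves the tube, and the test must reject.

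A rollout with $\|\theta\|>L$ exits at the first step in both cases. For $\|\theta\|\le L$, the value $x_2=0$ is a valid report in both cases unless $|v^{\mathsf T}\theta|>1/4$. Applying (9) to the real and imaginary parts of $\theta$, this has probability at most $4e^{-m/(32L^2)}$.

Now run the test on both systems with the same internal randomness. Its queries for $F_1=0$ are independent of $v$, so the two runs differ with probability at most $4\mathsf Qe^{-m/(32L^2)}$. This probability must be at least $1/3$, which gives the bound. ∎

The abort test is itself simulation-based. The proof of Theorem 2 separates deviations above $3R/8$ from those at most $R/4$, so the threshold $5R/16$ tolerates reporting errors below $R/16$. The order $\sqrt{m/\log m}$ is the one known for radii of convex bodies [12]. Proposition 2 shows that it remains attainable for arbitrary analytic dynamics.

## VI. Conclusion

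For analytic models, a logarithmic number of complex posterior samples bounds the trajectories of every function in a GP confidence set. The underlying inequality does not depend on the dimension, the horizon or the nonlinearity. It yields polynomial-time predictions that retain the correlations between steps and certify their own accuracy, and these predictions keep a learning controller safe at all times with high probability.

## References

[1] T. Koller, F. Berkenkamp, M. Turchetta, A. Krause, "Learning-based model predictive control for safe exploration," *IEEE CDC*, 2018.

[2] A. Scampicchio, E. Arcari, A. Lahr, M. N. Zeilinger, "Gaussian processes for dynamics learning in model predictive control," *Annual Reviews in Control* 60, 2025.

[3] M. P. Deisenroth, C. E. Rasmussen, "PILCO: A model-based and data-efficient approach to policy search," *ICML*, 2011.

[4] L. Hewing, J. Kabzan, M. N. Zeilinger, "Cautious model predictive control using Gaussian process regression," *IEEE Trans. Control Systems Technology* 28, 2020.

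[5] L. Hewing, E. Arcari, L. P. Fröhlich, M. N. Zeilinger, "On simulation and trajectory prediction with Gaussian process dynamics," *L4DC*, 2020.

[6] M. Prajapat, J. Köhler, A. Lahr, A. Krause, M. N. Zeilinger, "Finite-sample-based reachability for safe control with Gaussian process dynamics," *Automatica* 193, 2026.

[7] M. Prajapat, J. Köhler, M. N. Zeilinger, A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650.

[8] L. Vignola et al., "Sampling-based safe reinforcement learning," arXiv:2605.19469.

[9] G. C. Calafiore, M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Automatic Control* 51, 2006.

[10] A. Nemirovski, A. Shapiro, "Scenario approximations of chance constraints," in *Probabilistic and Randomized Methods for Design under Uncertainty*, Springer, 2006.

[11] S. Agrawal, N. Goyal, "Thompson sampling for contextual bandits with linear payoffs," *ICML*, 2013.

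[12] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits, "Deterministic and randomized polynomial-time approximation of radii," *Mathematika* 48, 2001.

[13] J. Doyle, "Analysis of feedback systems with structured uncertainties," *IEE Proceedings D* 129, 1982.

[14] N. Sibony, P.-M. Wong, "Some results on global analytic sets," *Séminaire Lelong–Skoda*, Lecture Notes in Mathematics 822, 1980.

[15] H. Alexander, "Projective capacity," in *Recent Developments in Several Complex Variables*, Annals of Mathematics Studies 100, 1981.

[16] A. Carbery, J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Mathematical Research Letters* 8, 2001.

[17] Y. Abbasi-Yadkori, *Online Learning for Linearly Parametrized Control Problems*, PhD thesis, University of Alberta, 2012.

[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

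[19] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997.
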